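# EXISTENCE OF EQUILIBRIA IN COUNTABLY INFINITE MONOTROPIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the equilibrium theorem of Minty and Rockafellar, every finite-dimensional monotropic program with real-valued superlinear costs has a primal-dual pair that satisfies complementary slackness. This paper determines exactly the closed subspaces of $\mathbb R^{\mathbb N}$ over which the same is true. No summability is imposed, and prices may be any real sequence orthogonal to the finitely supported primal directions. The answer is a condition on the signs of finitely supported primal and dual directions. The characterization persists when designated variables have bounded ranges or Lipschitz costs. When designated variables may have arbitrary convex costs and bounds, the condition characterizes the existence of equilibria that obey finite-horizon bounds. For real-valued superlinear costs it reduces to a determinant test on systems of finite width, and to a parity test on locally finite networks with a single end of finite degree. With such costs, an infinite, connected, locally finite planar network always has an equilibrium if none of its ends has finite even degree, and every even degree admits a counterexample. Finally, for row- and column-finite matrices and continuous costs on compact intervals, regular feasibility guarantees an equilibrium exactly when all blocks of the matrix are finite.

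**Key words.** monotropic programming, infinite dimensional optimization, complementary slackness, infinite networks

**AMS subject classifications.** 90C25, 90C46, 90C48, 90C35

## 1. Introduction

A monotropic program minimizes a sum of convex functions of single variables over a linear subspace. In finite dimensions it has the form

$$\min\ \sum_{j=1}^n c_j(x_j),\qquad x\in S,$$

where bounds on $x_j$ are expressed by letting $c_j$ take the value $+\infty$. An *equilibrium* is a pair $x\in S$, $\lambda\perp S$ that satisfies the complementary slackness conditions $\lambda_j\in\partial c_j(x_j)$. Such a pair solves the primal and the dual problem with no gap. Minty [17] for networks, and Rockafellar [19] for all subspaces, proved that an equilibrium exists whenever both problems have regular feasible solutions. In particular, one always exists when the costs are real-valued and superlinear.

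Ghate [9] developed duality for countably many variables, assuming compact intervals and summable costs. His strong duality theorem also assumes that the dual solutions of the finite-dimensional projections are dominated by one sequence. This leaves open which constraint structures guarantee that prices exist. Later work gives necessary and sufficient conditions for strong duality of a given extended monotropic program [15], and exact duals under Slater's condition [11]. Those conditions involve the data of the particular program, and the conclusions compare optimal values.

Optimal values are often unavailable, as in undiscounted planning problems or problems whose demands outgrow the discount factor. Complementary slackness still makes sense there. It is also the accepted form of duality in infinite combinatorics [1]. In electrical terms, an equilibrium is an operating point of an infinite resistor network. The nonlinear theory of such networks mostly restricts the power, the sources, or the resistances [3, 7].

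Much less is known for unrestricted sources. The linear Laplacian is onto on every infinite, connected, locally finite graph [4], and the solvability of semilinear equations on graphs is studied in [14]. The closest nonlinear result known to us is due to Zemanian [21]. He obtained operating points of infinite power when the resistances and conductances satisfy sufficiently strong Lipschitz conditions. No necessary and sufficient condition appears to have been known.

The difficulty is that every finite part of the problem may be solvable while the solutions escape to infinity as the horizon grows. In the linear case, the initial segments that extend to a given horizon form a decreasing sequence of affine spaces, which must stabilize. In the nonlinear case these sets need not be convex, and they can shrink forever. This paper replaces each complementary slackness condition by two convex conditions, one on either side of it. All the resulting convex problems are solved consistently, and a fixed point argument interpolates among their solutions.

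Several ingredients have precedents. Comparing signs in two subspaces is the classical test for unique solvability of finite nonlinear circuits [12, 20]. The support condition below is modeled on Malgrange's convexity condition for linear differential operators [16]. The limiting argument is of Mittag-Leffler type, as in [4], and the fixed point step is a Poincaré–Miranda argument.

The paper is organized as follows. Section 2 defines equilibria, and Section 3 states the characterization (Theorem 5). Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 turns the criterion into a determinant test for systems of finite width (Theorem 14). It also treats the compact intervals of [9], where feasibility has to be assumed (Theorem 15). Section 7 derives the parity test for networks (Theorem 18) and the result on planar networks (Theorem 19). The existence results assert complementary slackness only. They do not assert a transversality condition or the convergence of any objective series.

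## 2. Problem formulation

The space $\mathbb R^{\mathbb N}$ carries the product topology. Write $\langle x,\lambda\rangle\triangleq\sum_j x_j\lambda_j$ when one of the two sequences is finitely supported. Throughout, $S$ is a closed subspace of $\mathbb R^{\mathbb N}$. Define

$$
\begin{aligned}
S_0&\triangleq\{y\in S: y\text{ is finitely supported}\},\\
S^\circ&\triangleq\{\mu: \mu\text{ is finitely supported and }\langle x,\mu\rangle=0\text{ for all }x\in S\},\\
T&\triangleq\{\lambda\in\mathbb R^{\mathbb N}:\langle y,\lambda\rangle=0\text{ for all }y\in S_0\}.
\end{aligned}
$$

The *price space* $T$ is closed. It contains $S^\circ$ and the dual feasible set of [9]. For a locally finite network it consists of all differences of node prices (Lemma 13).

A *cost* is a proper, lower semicontinuous, convex function $c:\mathbb R\to(-\infty,+\infty]$. It is *superlinear* if $c(t)/|t|\to\infty$ as $|t|\to\infty$. This holds exactly when the conjugate $c^*$ is real-valued [18, Section 13]. The *curve* of $c$ is $\Gamma\triangleq\{(x,\lambda):\lambda\in\partial c(x)\}$. Given costs $c_j$ with curves $\Gamma_j$, consider the program

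$$(P)\qquad \min\ \sum_{j\in\mathbb N}c_j(x_j),\qquad x\in S.$$

The series is formal and need not converge.

**Definition 1 (Equilibrium).** An equilibrium of $(P)$ is a pair $(x,\lambda)\in S\times T$ with $(x_j,\lambda_j)\in\Gamma_j$ for every $j$.

Call $x\in S$ *finitely optimal* if every $c_j(x_j)$ is finite and $\sum_j[c_j(x_j+y_j)-c_j(x_j)]\ge0$ for all $y\in S_0$. Overtaking optimality implies this property, and so does ordinary optimality with a finite value.

**Proposition 2.** *If $(x,\lambda)$ is an equilibrium, then $x$ is finitely optimal. If all costs are real-valued, then every finitely optimal $x$ belongs to an equilibrium.*

*Proof.* The subgradient inequality bounds the above sum below by $\langle y,\lambda\rangle=0$.

Conversely, let the costs be real-valued and let $x$ be finitely optimal. The set $\prod_j\partial c_j(x_j)$ is nonempty and compact. For each $n$, finite-dimensional optimality gives a member of this set orthogonal to all $y\in S_0$ supported in $\{1,\dots,n\}$. Any accumulation point of these members lies in $T$. ∎

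A *test pair* is a pair $(y,\mu)\in S_0\times S^\circ$.

**Lemma 3.** *A finitely supported pair $(y,\mu)$ is a test pair if and only if*

$$\sum_j(y_j\lambda_j-\mu_jx_j)=0\qquad\text{for all }(x,\lambda)\in S\times T.\tag{1}$$

*Proof.* Test pairs satisfy (1) by definition, and (1) with $\lambda=0$ gives $\mu\in S^\circ$. If $y\notin S_0$, some linear form on the finitely supported sequences vanishes on $S_0$ but not at $y$. This form is given by a sequence $\lambda\in T$, which violates (1) with $x=0$. ∎

## 3. The sign condition

Each variable is assigned one of six *kinds*. The kind specifies which costs the variable may have. It also determines which points $(y_j,\mu_j)\in\mathbb R^2$ are called *admissible*.

| Kind | Allowed costs | Admissible points |
|---|---|---|
| 1 | real-valued and superlinear | $y_j\mu_j>0$ or $y_j=\mu_j=0$ |
| 2 | bounded domain | $y_j=0$ |
| 3 | real-valued and Lipschitz | $\mu_j=0$ |
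| 4 | superlinear, with any domain | $y_j\mu_j>0$ or $y_j=0$ |
| 5 | real-valued | $y_j\mu_j>0$ or $\mu_j=0$ |
| 6 | arbitrary | $y_j\mu_j\ge0$ |

Each class of costs is preserved when the curve is translated or reflected through the origin. No uniformity in $j$ is required. A test pair is *admissible off $F$* if $(y_j,\mu_j)$ is admissible for every $j\notin F$.

**Definition 4 (Sign condition).** The subspace $S$, with its assignment of kinds, satisfies the sign condition if:

**S1.** the only test pair that is admissible at every index is zero; and

**S2.** for every finite set $F$ there is a finite set $F'\supseteq F$ such that every test pair admissible off $F$ vanishes outside $F'$.

Test pairs satisfy $\sum_jy_j\mu_j=0$. Hence S1 is automatic when all variables are of kind 1.

**Theorem 5 (Equilibrium theorem).** *Fix a closed subspace $S$ and a kind for each variable. Consider the following statements about programs with allowed costs.*

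*(a) Every program has an equilibrium.*

*(b) For every finite set $F$ there is a finite set $F'\supseteq F$ with the following property. Once the costs on $F'$ are fixed, there is a number $M$ such that, whatever the other costs are, some equilibrium satisfies $|x_j|,|\lambda_j|\le M$ for all $j\in F$.*

*(c) The sign condition holds.*

*Statements (b) and (c) are equivalent, and they imply (a). If only kinds 1, 2 and 3 occur, then all three statements are equivalent.*

The theorem follows from Propositions 8 and 11. No claim is made that (a) implies (c) when kinds 4, 5 or 6 occur.

## 4. Existence of equilibria

Every curve $\Gamma$ is maximal monotone, and the map $(x,\lambda)\mapsto x+\lambda$ is a homeomorphism from $\Gamma$ onto $\mathbb R$ [18, Section 24]. Denote its inverse by $r\mapsto(p(r),q(r))$, and set

$$\rho(x,\lambda)\triangleq\lambda-q(x+\lambda)=p(x+\lambda)-x.$$

The function $\rho$ is continuous on $\mathbb R^2$ and vanishes exactly on $\Gamma$.

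**Lemma 6.** *For every cost of a given kind there are nonempty open convex sets $R^+\subseteq\{\rho>0\}$ and $R^-\subseteq\{\rho<0\}$ with the following property. If the form $y\lambda-\mu x$ is bounded below on $R^+$ or on $R^-$, then $(y,\mu)$ is admissible for that kind.*

*Proof.* By reflection through the origin, it suffices to construct $R^+$. For kind 2, take an open half-plane $\{x<a\}$ to the left of $\Gamma$. For kind 3, take an open half-plane $\{\lambda>a\}$ above $\Gamma$.

For the other kinds, translate the curve so that $(0,0)\in\Gamma$, and normalize $c(0)=0$. Then $c$ and $c^*$ are nonnegative and vanish at zero. Also, $\Gamma$ lies in the closed first and third quadrants. Define

$$
R_1\triangleq\begin{cases}\{\lambda>x+c(\max\{x,0\}+1)\}&\text{if }c\text{ is real-valued},\\ \{x<0\}&\text{otherwise},\end{cases}
$$

$$
R_2\triangleq\begin{cases}\{x<\lambda-c^*(\min\{\lambda,0\}-1)\}&\text{if }c\text{ is superlinear},\\ \{\lambda>0\}&\text{otherwise}.\end{cases}
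$$

Both sets are open and convex. Both are preserved by decreasing $x$ and by increasing $\lambda$.

On $\Gamma$, the subgradient inequalities give $\lambda\le c(x+1)$ and $-x\le c^*(\lambda-1)$. Hence $R_1$ misses the part of $\Gamma$ in the first quadrant, and $R_2$ misses the part in the third. So the convex set $R^+\triangleq R_1\cap R_2$ misses $\Gamma$. For large $t$ it contains $(-t,t)$, where $\rho=t>0$. Therefore $\rho>0$ throughout $R^+$.

Suppose $y\lambda-\mu x$ is bounded below on $R^+$. Then $y,\mu\ge0$. If $c$ is real-valued, every vertical line meets $R^+$, so $y=0$ forces $\mu=0$. If $c$ is superlinear, every horizontal line meets $R^+$, so $\mu=0$ forces $y=0$. These are the restrictions listed for kinds 1, 4, 5 and 6. ∎

Fix such sets $R_j^{\pm}$ for every cost $c_j$. Let $Z\triangleq S\times T$, and regard its members as sequences of points $z_j=(x_j,\lambda_j)\in\mathbb R^2$.

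**Lemma 7 (Extension).** *Let $F\subseteq F'\subseteq N$ be finite sets such that every test pair admissible off $F$ vanishes outside $F'$. Let signs $\sigma_j$ be given for $j\in N\setminus F$. If $z\in Z$ satisfies $z_j\in R_j^{\sigma_j}$ on $F'\setminus F$, then some $z'\in Z$ agrees with $z$ on $F$ and satisfies $z'_j\in R_j^{\sigma_j}$ on $N\setminus F$.*

*Proof.* Put $D\triangleq N\setminus F$. If the claim fails, the affine space

$$E\triangleq\{z'|_D: z'\in Z,\ z'=z\text{ on }F\}$$

misses the open convex set $R\triangleq\prod_{j\in D}R_j^{\sigma_j}$. By [18, Theorem 11.2], some linear form

$$\ell=\sum_{j\in D}(y_j\lambda_j-\mu_jx_j)$$

equals a constant $\gamma$ on $E$ and exceeds $\gamma$ on $R$.

The form $\ell$ vanishes on those members of $Z$ that vanish on $F$. It therefore agrees on $Z$ with a linear form in the coordinates indexed by $F$. By Lemma 3, the coefficients $(y_j,\mu_j)_{j\in D}$ extend to a test pair supported in $N$.

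Since $\ell$ is bounded below on the product $R$, each summand is bounded below on its own factor. By Lemma 6, the test pair is admissible off $F$. It consequently vanishes outside $F'$.

Now take a point of $R$ that agrees with $z$ on $F'\setminus F$. The value of $\ell$ at this point is $\ell(z|_D)=\gamma$, a contradiction. ∎

**Proposition 8.** *The sign condition implies statements (a) and (b) of Theorem 5.*

*Proof.* Put $F_0=F_1=\emptyset$. Choose finite sets $F_2\subseteq F_3\subseteq\cdots$ with union $\mathbb N$ such that, for every $k\ge0$, each test pair admissible off $F_k$ vanishes outside $F_{k+1}$. This holds for $k=0$ by S1, and it can be arranged for $k\ge1$ by S2.

We construct vectors $z^k(\sigma)\in Z$, for $k\ge1$ and $\sigma\in\{-1,1\}^{F_k}$, such that

$$z_j^k(\sigma)\in R_j^{\sigma_j}\quad\text{for }j\in F_k.\tag{2}$$

Start with $z^1=0$. For $\sigma\in\{-1,1\}^{F_{k+1}}$, apply Lemma 7 to $z^k(\sigma|_{F_k})$ and the sets $F_{k-1}\subseteq F_k\subseteq F_{k+1}$. This yields a vector $z^{k+1}(\sigma)$ that satisfies (2) at level $k+1$, together with

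$$z^{k+1}(\sigma)=z^k(\sigma|_{F_k})\quad\text{on }F_{k-1}.\tag{3}$$

The construction up to level $k$ uses only the costs indexed by $F_k$.

For $t\in[-1,1]^{\mathbb N}$, form the convex combination

$$\zeta^k(t)\triangleq\sum_{\sigma\in\{-1,1\}^{F_k}}\Big(\prod_{i\in F_k}\frac{1+\sigma_it_i}{2}\Big)z^k(\sigma)\in Z.$$

By (3), $\zeta^{k+1}(t)=\zeta^k(t)$ on $F_{k-1}$. Thus $\zeta^k(t)$ converges to a limit $\zeta(t)$, which lies in the closed subspace $Z$. Each coordinate of $\zeta(t)$ is a polynomial in finitely many $t_i$. By (2) and convexity,

$$t_j=1\ \Rightarrow\ \zeta_j(t)\in R_j^+,\qquad t_j=-1\ \Rightarrow\ \zeta_j(t)\in R_j^-.\tag{4}$$

Let $\Psi_j(t)$ be the point of $[-1,1]$ nearest to $t_j-\rho_j(\zeta_j(t))$. Then $\Psi$ is a continuous map of $[-1,1]^{\mathbb N}$ into itself. It has a fixed point $t$ by the Schauder–Tychonoff theorem.

If $t_j=1$, then (4) gives $\Psi_j(t)<1$, which is impossible. The case $t_j=-1$ is excluded in the same way. Hence $|t_j|<1$, and the fixed point equation gives $\rho_j(\zeta_j(t))=0$ for every $j$. So $\zeta(t)$ is an equilibrium, which proves (a).

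On $F_{k-1}$, this equilibrium is a convex combination of the finitely many vectors $z^k(\sigma)$. These were chosen from the costs on $F_k$ alone. Given $F$, take $k$ with $F\subseteq F_{k-1}$. Then (b) holds with $F'=F_k$. ∎

## 5. Necessity of the sign condition

A point $(y,\mu)\in\mathbb R^2$ *conforms* to a sign $s\in\{-1,1\}$ if $sy\ge0$ and $s\mu\ge0$. Every nonzero admissible point conforms to exactly one sign.

**Lemma 9.** *For every kind and every sign $s$, there is one allowed cost on whose curve $y\lambda-\mu x$ is bounded below for every admissible $(y,\mu)$ that conforms to $s$. Translating this curve by $r(-s,s)$ raises the infimum of the form by $r(|y|+|\mu|)$.*

*Proof.* By reflection, assume $s=1$. Let $g(t)=t+t^2$ for $t\ge0$ and $g(t)=-\log(1-t)$ for $t<0$. This is an increasing bijection of $\mathbb R$. Whenever $y,\mu>0$, we have $yg(t)-\mu t\to+\infty$ as $|t|\to\infty$. The following costs therefore work.

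- Kind 1: a primitive of $g$.
- Kind 2: the indicator of $[0,1]$.
- Kind 3: the zero function.
- Kind 4: a primitive of $g$, restricted to $(-\infty,0]$.
- Kind 5: a primitive of $\max\{g,0\}$.
- Kind 6: the indicator of $(-\infty,0]$.

The statement about translation is immediate. ∎

**Lemma 10.** *Suppose only kinds 1, 2 and 3 occur. Let $w$ and $w'$ be test pairs admissible off $F$. For all small $\epsilon>0$, the test pair $w+\epsilon w'$ is admissible off $F$. Outside $F$, its support is the union of the two supports, and it conforms to the same sign as $w$ wherever $w$ is nonzero.*

*Proof.* For kind 1, the nonzero admissible points form two open quadrants. For kinds 2 and 3, the admissible points form a line. Only finitely many indices are involved, so one $\epsilon$ serves for all of them. ∎

**Proposition 11.** *In Theorem 5, statement (b) implies (c). If only kinds 1, 2 and 3 occur, then (a) implies (c).*

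*Proof.* For a test pair $w=(y,\mu)$, equation (1) shows that every equilibrium satisfies

$$\sum_{j\in F}(\mu_jx_j-y_j\lambda_j)\ \ge\ m(w)\triangleq\sum_{j\notin F}\ \inf_{(\xi,\eta)\in\Gamma_j}(y_j\eta-\mu_j\xi).\tag{5}$$

Suppose $w$ is admissible off $F$. Lemma 9 supplies costs for which $m(w)$ is finite. Translating the curve at any one index outside $F$ where $w$ is nonzero then makes $m(w)$ arbitrarily large.

If S1 fails, apply this with $F=\emptyset$. Inequality (5) becomes $0\ge m(w)>0$, so (a) and (b) both fail.

Next suppose that S2 fails for some $F$. For any finite $F'\supseteq F$, there is a test pair admissible off $F$ that is nonzero at some $i\notin F'$. Translating the $i$th curve leaves the costs on $F'$ unchanged and makes the right side of (5) arbitrarily large. Hence (b) fails.

Finally, suppose that S2 fails for $F$ and that only kinds 1, 2 and 3 occur. Repeated use of Lemma 10 gives test pairs $w^0=0,w^1,w^2,\dots$, all admissible off $F$, with two properties. Their supports outside $F$ increase strictly. At each $j\notin F$, they all conform to a common sign $s_j$.

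Give each variable $j\notin F$ the cost of Lemma 9 for the sign $s_j$, and choose any allowed costs on $F$. Pick $i_n\notin F$ at which $w^n$ is nonzero and $w^{n-1}$ is zero. For $n=1,2,\dots$ in turn, translate the curve at $i_n$ until

$$m(w^n)>n\sum_{j\in F}(|y_j^n|+|\mu_j^n|).$$

Later translations preserve this inequality, because $w^n$ vanishes at $i_{n+1},i_{n+2},\dots$. Any equilibrium of the resulting program would satisfy $|x_j|,|\lambda_j|\le n$ on $F$ for some $n$. This contradicts (5) for $w^n$, so (a) fails. ∎

For variables of kind 1, the sign condition also yields horizons at which a finite-dimensional solution never has to be revised.

**Corollary 12.** *Suppose all variables are of kind 1 and the sign condition holds. Every finite set $F$ is contained in a finite set $F^*$, independent of the costs, with the following property. Any $z\in S\times T$ with $z_j\in\Gamma_j$ on $F^*$ agrees on $F^*$ with an equilibrium.*

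*Proof.* Let $F^*$ be the union of $F$ and the supports of all test pairs admissible off $F$. It is finite by S2. By Lemma 10, one such pair $w$ is nonzero throughout $F^*\setminus F$.

If $w'$ is admissible off $F^*$, then $w+\epsilon w'$ is admissible off $F$ for small $\epsilon$, because the nonzero admissible points form an open set. Hence $w'$ vanishes outside $F^*$. The proof of Proposition 8 can thus be started from $F_0=F_1=F^*$ and $z^1=z$, with signs and parameters $t_j$ only for $j\notin F^*$. It never changes the coordinates in $F^*$. ∎

## 6. Separable convex programs with linear constraints

Let $A$ be a countable matrix with finitely many nonzero entries in each row and each column. Its null space $S=\{x:Ax=0\}$ is closed. A consistent system $Ax=b$ reduces to this case by translating the variables, which preserves all kinds.

**Lemma 13.** *We have $S^\circ=\{A^\top\phi:\phi\text{ finitely supported}\}$ and $T=\{A^\top\pi:\pi\text{ arbitrary}\}$. If the rows of $A$ are linearly independent, then $Ax=b$ is consistent for every $b$.*

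*Proof.* Every linear form on a subspace of the finitely supported sequences extends to the whole space, and is then given by a sequence. In particular, a finitely supported vector outside the span of the rows is separated from that span by a member of $S$. This gives the first identity.

If $\lambda\in T$, then $Ay\mapsto\langle y,\lambda\rangle$ is well defined for finitely supported $y$. Extending this form gives $\pi$ with $\lambda=A^\top\pi$. The reverse inclusion is clear.

For the last claim, extend the form that sends the $i$th row to $b_i$. ∎

For a finite set $F$, let $S_0(F)$ and $S^\circ(F)$ consist of the members of $S_0$ and $S^\circ$ supported in $F$. These two spaces are orthogonal, so

$$\kappa(F)\triangleq|F|-\dim S_0(F)-\dim S^\circ(F)\ge0.$$

Define the *width* as $k\triangleq\sup_F\min_{F'\supseteq F}\kappa(F')$, where both sets are finite. The number $\kappa(F)$ is at most the number of rows that involve variables both inside and outside $F$. Hence the width is finite for staircase planning problems with a bounded number of constraints linking consecutive periods.

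Suppose $k<\infty$. Choose finite sets $F_1\subsetneq F_2\subsetneq\cdots$ with union $\mathbb N$ such that $\kappa(F_n)=k$ for all $n$ and $\kappa(F)\ge k$ for all finite $F\supseteq F_1$. Put $D_n\triangleq F_{n+1}\setminus F_n$. Let the rows of $P_n$ and $Q_n$ be bases for the restrictions of $S_0(F_{n+1})$ and $S^\circ(F_{n+1})$ to $D_n$. For $E\subseteq D_n$, the columns indexed by $E$ satisfy

$$\operatorname{rank}P_n[E]+\operatorname{rank}Q_n[E]=|E|+\kappa(F_{n+1}\setminus E)-k\ \ge\ |E|,\tag{6}$$

with equality for $E=D_n$. The following matrix is therefore square:

$$M_n(r)\triangleq\begin{pmatrix}P_n\operatorname{diag}(r)\\ Q_n\end{pmatrix},\qquad r\in\mathbb R^{D_n}.$$

**Theorem 14 (Finite width).** *Suppose the width is finite. Every program over $S$ with real-valued superlinear costs has an equilibrium if and only if, for all but finitely many $n$, the nonzero coefficients of the polynomial $\det M_n(r)$ have a common sign.*

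*Proof.* The matroid partition theorem [8] states that the inequalities (6) allow $D_n$ to be split into a set of independent columns of $P_n$ and a set of independent columns of $Q_n$. By Laplace expansion, $\det M_n$ is therefore a nonzero polynomial.

This polynomial is homogeneous, and it has degree at most one in each variable. Each monomial thus dominates when its own variables have a common large value and the others equal one. So $\det M_n$ has a zero with $r>0$ exactly when it has coefficients of both signs.

Such a zero exists exactly when some test pair supported in $F_{n+1}$ is nonzero on $D_n$ and satisfies $\mu_j=r_jy_j$ there, for some $r>0$. The latter relation says that the pair is admissible on $D_n$.

Suppose the coefficients have a common sign for every $n\ge m$. A test pair admissible off $F_m$ can then have no last set $D_n$, $n\ge m$, on which it is nonzero. It therefore vanishes outside $F_m$. Since $m$ can be taken arbitrarily large, S2 holds.

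Suppose instead that both signs occur for infinitely many $n$. For such an $n$, take a test pair supported in $F_{n+1}$ that is admissible and nonzero on $D_n$. For $l=n-1,\dots,1$, choose $r>0$ with $M_l(r)$ nonsingular. Add a test pair supported in $F_{l+1}$ so that $\mu_j=r_jy_j$ holds on $D_l$. The final pair is admissible off $F_1$ and nonzero on $D_n$. Hence S2 fails. Theorem 5 completes the proof. ∎

In [9], every variable lies in a compact interval. Feasibility must then be assumed, so Theorem 5 does not address that setting. The next result does.

A vector $x\in S$ is *regular feasible* if every $\partial c_j(x_j)$ is nonempty. A *circuit* is a minimal nonempty support of a member of $S_0$. We use two standard facts about column matroids. Every member of $S_0$ is a sum of vectors supported on circuits within its support. Being equal or lying in a common circuit is an equivalence relation on the indices. Its classes are called *blocks*.

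**Theorem 15 (Compact intervals).** *For a row- and column-finite matrix $A$, the following are equivalent.*

*(a) Every program whose costs are continuous on compact domains $X_j$, and which has a regular feasible solution, has an equilibrium.*

*(b) Every feasible program with linear costs $\gamma_jx_j$ on compact intervals $X_j$, and with $\sum_j\max_{X_j}|\gamma_jx_j|<\infty$, has an equilibrium.*

*(c) Every block is finite.*

*Proof.* Clearly (a) implies (b).

Assume (c), and let $x^0$ be regular feasible. For each block $B$, minimize $\sum_{j\in B}c_j(x_j^0+v_j)$ over $v\in S_0(B)$. A minimizer $v^B$ exists by compactness. A finite-dimensional monotropic program with a regular feasible solution has prices complementary to any optimal solution [2, Proposition 9.18]. This gives prices on $B$ orthogonal to $S_0(B)$. The vector $x^0+\sum_Bv^B$ lies in $S$. The combined prices lie in $T$, because $S_0$ is the sum of the spaces $S_0(B)$. This proves (a).

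Now let $e$ lie in an infinite block. We show that (b) fails. First we construct finite sets $\emptyset=D_0\subsetneq D_1\subsetneq\cdots$ avoiding $e$, signs $s_j$, and vectors $y^n\in S_0(D_n\cup\{e\})$ such that:

- (i) $s_jy_j^n>0$ for all $j\in D_n$;
- (ii) no nonzero $v\in S_0(D_n)$ satisfies $s_jv_j\ge0$ for all $j\in D_n$.

Start with $y^0=0$. Given $D_n$, put $E=D_n\cup\{e\}$. Some circuit meets $E$ without being contained in it. Choose such a circuit $C$ with $K\triangleq C\setminus E$ minimal, and let $h\in S_0$ have support $C$. The set $K$ contains no circuit.

Every $v\in S_0(E\cup K)$ is a multiple of $h$ on $K$. Otherwise, subtracting a multiple of $h$ would give a vector whose support meets $K$ in a nonempty proper subset. A circuit within that support through an index of $K$ would meet $E$, and it would contradict the minimality of $K$.

Put $D_{n+1}=D_n\cup K$, and give $K$ the signs of either $h$ or $-h$. Suppose (ii) fails for both choices. The two violating vectors $v^\pm$ are nonzero on $K$, so they can be scaled to equal $\pm h$ there. Property (ii) for $D_n$ gives $v^++v^-=0$. Since both conform to $s$ on $D_n$, both vanish there. Then $v^+$ is supported in $K$, which is impossible. So one choice preserves (ii). With the corresponding sign and a small $\epsilon>0$, the vector $y^{n+1}=y^n\pm\epsilon h$ satisfies (i).

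Let $D=\bigcup_nD_n$. After negating columns, assume $s_j=1$ on $D$. Choose $\gamma_j\le0$, successively on the sets $D_n\setminus D_{n-1}$, so that

$$\sum_{j\in D}\gamma_jy_j^n<-n|y_e^n|\qquad\text{for all }n\ge1.\tag{7}$$

Let $X_j=\{0\}$ and $\gamma_j=0$ outside $D$. Let $X_j=[0,u_j]$ on $D$, where the numbers $u_j>0$ are chosen next.

By (ii) and compactness, there is $\delta_n>0$ such that $\|Av\|_1\ge\delta_n\|v\|_1$ for all $v\ge0$ supported in $D_n$. Let $x\in S$ be nonnegative and supported in $D$, and let $v$ be its part on $D_n$. Then $Av=-A(x-v)$, and only the finitely many rows that meet $D_n$ contribute. Hence there are a constant $L_n$ and a finite set $J_n\subseteq D\setminus D_n$, both independent of $x$, with

$$\sum_{j\in D_n}x_j\le L_n\sum_{j\in J_n}x_j.$$

Each index lies in only finitely many $J_n$. We can therefore choose $u_j>0$ so that $\sum_j|\gamma_j|u_j<\infty$ and $L_n\sum_{j\in J_n}u_j\le1/n$ for all $n$. Then $x=0$ is the only feasible solution.

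Complementary prices must satisfy $\lambda_j\le\gamma_j$ on $D$. For $n\ge|\lambda_e|$, inequality (7) gives $\langle y^n,\lambda\rangle<0$. Thus $\lambda\notin T$, and (b) fails. ∎

By [9, Proposition 10], strong duality in the sense of [9] produces an equilibrium. So on every such matrix with an infinite block, strong duality fails for some feasible linear program with bounded variables and summable costs.

## 7. Convex flow problems on infinite networks

Let $G$ be an infinite, connected, locally finite directed graph without loops, and let $A$ be its incidence matrix. Paths and connectivity ignore arc directions. The rows of $A$ are linearly independent, so Lemma 13 applies with arbitrary supplies $b$.

Call $G$ *solvable* if, for all supplies and all real-valued superlinear costs, there are a flow $x$ and node prices $\pi$ with

$$Ax=b,\qquad \pi_u-\pi_v\in\partial c_{uv}(x_{uv})\quad\text{for every arc }(u,v).$$

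By Theorem 5, solvability is equivalent to S2 with all arcs of kind 1. Power costs show that, on a solvable graph, the $p$-Laplacian with any positive weights is onto for every $1<p<\infty$.

Let $X$ be a nonempty finite connected set of nodes. A *test function for $X$* is a finitely supported function $\phi$ on the nodes such that, for some positive arc weights $w$,

$$\sum_{u\sim v}w_{uv}(\phi_v-\phi_u)=0\qquad\text{for all }v\notin X.\tag{8}$$

The sum runs over the arcs at $v$. Let $U(X)$ be the union of the supports of all test functions for $X$. A *ray* is a one-way infinite path.

**Lemma 16.**

*(i) For a test function $\phi$, every component of $\{\phi>0\}$ and of $\{\phi<0\}$ meets $X$.*

*(ii) Every finite subset of $U(X)$ lies in the support of one test function.*

*(iii) The graph is solvable if and only if every $U(X)$ is finite, and this holds if and only if no $U(X)$ contains a ray.*

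*Proof.* A component of $\{\phi>0\}$ is finite. It therefore has a node of maximum value with a neighbor of smaller value. Equation (8) fails at this node, so the node lies in $X$. The same argument applies to $-\phi$, which proves (i).

Let $F$ be the set of arcs with both endpoints in $X$. If $(y,A^\top\phi)$ is a test pair admissible off $F$, with $\phi$ finitely supported, then $y_j=w_j(A^\top\phi)_j$ off $F$ for some $w>0$. So $\phi$ is a test function. Conversely, for a test function, the flow $w_j(A^\top\phi)_j$ is balanced outside $X$, and its imbalances on $X$ sum to zero. It can be corrected on $F$ to a member of $S_0$. Test functions thus correspond to test pairs admissible off $F$. By Lemma 10, if $\phi$ and $\phi'$ are test functions, so is $\phi+\epsilon\phi'$ for small $\epsilon>0$. This gives (ii).

If $A^\top\phi$ vanishes outside a finite arc set $F'$, then $\phi$ is supported on the finitely many finite components of $G-F'$. Conversely, a bound on the support of $\phi$ bounds the support of the test pair. This proves the first equivalence in (iii). By (i), the set $X\cup U(X)$ is connected. If it is infinite, it contains a ray by König's lemma, and a tail of that ray lies in $U(X)$. ∎

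For example, every lattice $\mathbb Z^d$ is solvable. Suppose the support of a test function left the bounding box of $X$ in some coordinate direction. The node just beyond an extreme support node in that direction would violate (8).

Two rays belong to the same *end* if infinitely many disjoint paths join them. The *degree* of an end is the supremum of the numbers of disjoint rays in it.

Let $\omega$ be an end of finite degree $k$. Fix $k$ disjoint rays in $\omega$ and a finite connected set $X_0$ containing their first nodes. A *neck* is a set $Y$ of $k$ nodes outside $X_0$ that separates $X_0$ from $\omega$. Let $I_Y$ be the component of $G-Y$ containing $X_0$, and let $H_Y$ be the component containing the tails of the rays. Each fixed ray meets $Y$ exactly once, passing there from $I_Y$ to $H_Y$. This labels the nodes of $Y$ by $1,\dots,k$. Every finite set of nodes lies in $I_Y$ for some neck $Y$. This is the standard form of Menger's theorem for an end of degree $k$ in a locally finite graph [10].

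A neck $Y'$ *follows* $Y$ if $Y\subseteq I_{Y'}$. In that case $Y'\cup H_{Y'}\subseteq H_Y$. Let $G[Y,Y']$ be the subgraph induced on $(Y\cup H_Y)\setminus H_{Y'}$. A *linkage* is a set of $k$ disjoint paths from $Y$ to $Y'$ in this subgraph. It defines a permutation of the labels, and the fixed rays give the identity.

Call $Y$ *even* if every linkage from $Y$ to a following neck defines an even permutation. A neck that follows an even neck is itself even, since its linkages can be extended backward along the fixed rays.

We use the all minors matrix tree theorem [5], whose connection with linkages is familiar from inverse problems for networks [6]. Let $L$ be the weighted Laplacian of a finite graph, and let $Y,Y'$ be labeled sets of $k$ nodes. Deleting the rows $Y$ and the columns $Y'$ from $L$ leaves a matrix with determinant

$$\pm\sum_\Phi\operatorname{sgn}(\Phi)\prod_{j\in\Phi}w_j.\tag{9}$$

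Here $\Phi$ ranges over the spanning forests with $k$ trees, each containing one node of $Y$ and one of $Y'$. The number $\operatorname{sgn}(\Phi)$ is the sign of the resulting permutation, and the leading sign does not depend on $w$. If every component of the graph meets $Y\cup Y'$, then every linkage extends to such a forest.

**Lemma 17.** *If an end of finite degree has an even neck, then no $U(X)$ contains a ray of that end.*

*Proof.* Choose an even neck $Y$ with $X\subseteq I_Y$. We show that every test function $\phi$ for $X$ vanishes on $H_Y$.

Choose a neck $Y'$ such that $I_{Y'}$ contains $Y$, the support of $\phi$, and all neighbors of that support. Let $G'$ be the finite graph formed by the segments of the fixed rays from $Y$ to $Y'$ and all arcs of $G[Y,Y']$ that meet the support of $\phi$. By Lemma 16(i), every component of $G'$ meets $Y$.

At each node of $G'$ outside $Y$, equation (8) holds within $G'$, because the omitted arcs contribute zero. Also $\phi=0$ on $Y'$. The remaining values of $\phi$ on $G'$ thus solve a square homogeneous system with determinant (9). That sum is nonempty, and all its permutations are even. Hence $\phi=0$ on $G'$. Since $G'$ contains every support node in $H_Y$, the claim follows. ∎

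**Theorem 18 (Parity).** *Suppose $G$ has exactly one end, and that this end has finite degree. Then $G$ is solvable if and only if some neck is even.*

*Proof.* Sufficiency follows from Lemmas 16 and 17.

Suppose no neck is even. Since there is only one end, the complement of every $H_Y$ is finite. Fix a neck $Y_0$, and let $X$ be the complement of $H_{Y_0}$. This set is connected.

Let $Y$ be any neck that follows $Y_0$. There is an odd linkage from $Y$ to some $Y'$, so the polynomial (9) for $G[Y,Y']$ has coefficients of both signs. As in Theorem 14, it vanishes at some positive weights. Take a nonzero null vector and extend it by zero to $Y'\cup H_{Y'}$. This gives a nonzero, finitely supported function $\phi$ on $Y\cup H_Y$ that satisfies (8) throughout $H_Y$.

The polynomial (9) for $G[Y_0,Y]$ is nonzero, because the fixed rays give a linkage. Choose positive weights at which it does not vanish. The two subgraphs share only arcs inside $Y$, and these occur in neither polynomial, so the choices are compatible.

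Now consider equations (8) at the nodes of $G[Y_0,Y]$ outside $Y_0$. They form a nonsingular square system in the values at the nodes of $G[Y_0,Y]$ outside $Y$. Solve it, and put $\phi=0$ at all remaining nodes. The result is a test function for $X$ that is nonzero somewhere in $Y\cup H_Y$.

The set $Y\cup H_Y$ can be made to avoid any given finite set. Hence $U(X)$ is infinite, and $G$ is not solvable. ∎

**Theorem 19 (Planar networks).** *An infinite, connected, locally finite planar graph is solvable if none of its ends has finite even degree. For every even $k\ge2$, there is such a graph with a single end, of degree $k$, that is not solvable.*

*Proof.* By Lemma 16, it suffices to show that no $U(X)$ contains a ray of an end $\omega$ whose degree is odd or infinite.

Suppose the degree $k$ is odd, and consider a linkage from $Y$ to $Y'$. Contract to a node $a$ a finite tree in $I_Y$ that joins the predecessors of $Y$ on the fixed rays. Likewise contract to a node $a'$ a finite tree in $H_{Y'}$ that joins the successors of $Y'$. The given linkage and the fixed rays yield two systems of $k$ internally disjoint paths from $a$ to $a'$ in one finite planar graph. Both systems use the same $k$ edges at $a$ and the same $k$ edges at $a'$.

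In a fixed drawing, each system matches the clockwise order at $a$ with the counterclockwise order at $a'$. The permutation of the linkage is therefore a power of a $k$-cycle. It is even because $k$ is odd. So every neck is even, and Lemma 17 applies.

Suppose next that the degree is infinite and that a ray $R$ of $\omega$ lies in $U(X)$. We adapt the nodal domain argument of [13]. Fix $m$. Take $m$ disjoint rays of $\omega$, and for each of them take $m$ disjoint paths from $R$ to it. Let $Q\subseteq R$ be the finite set of initial nodes of these paths. A set of fewer than $m$ nodes misses one of the rays and one of the paths to that ray. It therefore cannot separate $Q$ from $\omega$.

By Lemma 16(ii), some test function $\phi$ is nonzero throughout $Q$. Let $W=X\cup\operatorname{supp}\phi$. Delete $W$ and all its neighbors, and let $H$ be the remaining component that contains the tails of $\omega$. Let $B$ be the set of nodes outside $H$ adjacent to $H$. Then $B$ separates $Q$ from $\omega$, so $|B|\ge m$.

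Every node of $B$ lies outside $W$ and is adjacent to $W$. If it is not adjacent to $X$, then (8) shows that it has both a positive and a negative neighbor. By Lemma 16(i), there are at most $|X|$ positive components and at most $|X|$ negative components. At most two nodes of $B$ can be adjacent to both a given positive component and a given negative component. Indeed, three such nodes would form a $K_{3,3}$ minor with these two components and $H$.

Thus $m\le|N(X)|+2|X|^2$, where $N(X)$ is the set of neighbors of $X$. This fails for large $m$, which proves the first claim.

For the second claim, take the node set $\mathbb Z_k\times\mathbb N$, and join $(i,n)$ to $(i,n+1)$ and to $(i+1,n+1)$. This connected graph can be drawn on a cylinder, so it is planar. It has one end, of degree $k$. Between any two consecutive layers there is a linkage whose permutation is a $k$-cycle. For even $k$ this permutation is odd, so no neck is even. By Theorem 18, the graph is not solvable. ∎

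The cylinders just constructed are therefore solvable exactly when their circumference is odd. The linear Laplacian is onto on all of them [4], so the obstruction comes from the nonlinearity of the curves.
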